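\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\Pb}{\mathbb P}

\title{Matching arbitrary geometric models under adversarial noise in the low-dimensional regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gong and Li proved that, for Gaussian points and Gaussian noise in low dimension, the Umeyama algorithm recovers a hidden matching from two Gram matrices at nearly the optimal noise level. We show that nearly optimal matching needs no randomness in either the points or the noise. Every configuration in the unit ball of $\mathbb R^d$ has an information threshold $\epsilon^*$ for exact recovery under adversarial perturbations. For each fixed $\delta>0$, we give a deterministic algorithm that succeeds on every configuration up to noise $(\epsilon^*)^{1+\delta}/\operatorname{poly}(d)$. Its running time is $(2d/s)^{O(d)}$, where $s$ is the spacing of the points. This is polynomial in the number $n$ of points when $s\ge n^{-O(1/d)}$ and $d=O(\log n/\log\log n)$, whereas searching over rotations takes time $n^{\Theta(d)}$. We also treat almost exact recovery. Under the Exponential Time Hypothesis, the running time is optimal for the underlying alignment problem, up to the constant in the exponent.
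\end{abstract}

\section{Introduction}

We study the dot-product model with arbitrary latent positions and arbitrary bounded noise. Let $x_1,\ldots,x_n$ be points in the unit ball of $\mathbb R^d$, let $\pi^*$ be an unknown permutation of $[n]$, and let
\begin{equation}\label{eq-model}
y_{\pi^*(i)}=x_i+z_i,\qquad \|z_i\|\le\epsilon \quad\text{for } i=1,\ldots,n\,.
\end{equation}
The perturbations may depend on all of the points. Writing $X,Y$ for the matrices with rows $x_i,y_i$, we observe $A=XX^\top$ and $B=YY^\top$ and wish to find $\pi^*$.

Factoring $A$ and $B$ gives each configuration up to an orthogonal map. We therefore regard $X$ and $Y$ as given, but in unrelated coordinate systems. Call $(\pi,Q)\in\mathfrak S_n\times O(d)$ an \emph{$\epsilon$-alignment} if
\[
\|y_{\pi(i)}-Qx_i\|\le\epsilon\quad\text{for all } i\,.
\]
An $\epsilon$-alignment of $X$ with itself is an \emph{$\epsilon$-symmetry}. For $0\le k<n$ define
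\[
\Delta_k(X)=\min\{\epsilon:\ X\text{ has an $\epsilon$-symmetry that moves more than $k$ indices}\}\,.
\]
These numbers are the information thresholds of $X$ (Lemma~\ref{lem-info}). Exact recovery can be guaranteed if and only if $\epsilon<\Delta_0/2$. Recovery with at most $k$ errors can be guaranteed if $\epsilon<\Delta_k/2$, and cannot if $\epsilon\ge\Delta_{2k}/2$.

For Gaussian points and Gaussian noise, Gong and Li \cite{GL24} showed that the Umeyama algorithm \cite{Umeyama88} comes within a factor $\operatorname{poly}(d)$ of the thresholds found in \cite{WWXY22}. That algorithm lists $2^d$ candidate rotations, namely those that match principal axes, and solves an assignment problem for each. It depends on the gaps in the spectrum of $X^\top X$. A general configuration may have no such gaps, and for Gaussian points an adversary can close them by a perturbation of relative size $O(\sqrt{d/n})$. The generic substitute is a net of $O(d)$, whose size is exponential in $d^2$.

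We show that a short list of candidate rotations exists for every locally sparse configuration. For $0<s\le1$, say that $X$ is \emph{$(s,\kappa)$-sparse} if each open ball of radius $s$ centered at a point of $X$ contains at most $\kappa$ of the points. When $\kappa=1$ we say that $X$ is \emph{$s$-separated}. Comparing volumes gives $n\le\kappa(3/s)^d$. Throughout, $\delta\in(0,1)$ and $\kappa$ are fixed, $C=C(\delta,\kappa)$ is a sufficiently large constant, and
\begin{equation}\label{eq-tau}
\tau=s^{1+\delta}(2d)^{-C}\,.
\end{equation}

Our algorithm guesses the images of a \emph{constant} number of vectors under the unknown rotation, along with a few further symbols. We call such a guess an \emph{advice string}. A decoder, described in Section~\ref{sec-decoder}, reconstructs the rotation from it.

\begin{algorithm}[H]
\caption{Matching arbitrary configurations}\label{alg-main}
\begin{algorithmic}[1]
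\STATE \textbf{Input}: $X$, $Y$ and $s$.
\STATE Run the decoder on each of the $(2d/s)^{O(d)}$ advice strings. Let $\mathcal L\subset O(d)$ be the list of results.
\STATE For each $\widehat Q\in\mathcal L$, minimize $\max_i\|y_{\widehat\pi(i)}-\widehat Qx_i\|$ over $\widehat\pi$ by bipartite matching.
\STATE \textbf{Output}: the pair $(\widehat\pi,\widehat Q)$ with the smallest value.
\end{algorithmic}
\end{algorithm}

\begin{thm}[A short list of rotations]\label{thm-list}
Let $X$ be $(s,\kappa)$-sparse and let $Y$ be arbitrary. Algorithm~\ref{alg-main} is deterministic and runs in time $(2d/s)^{O(d)}$. For every $\epsilon\le\tau$ and every $\epsilon$-alignment $(\pi,Q)$, some $\widehat Q\in\mathcal L$ satisfies
\[
\max_i\|(\widehat Q-Q)x_i\|\le4d\epsilon\,.
\]
\end{thm}

The running time is polynomial in $n$ whenever
\begin{equation}\label{eq-regime}
s\ge n^{-O(1/d)}\quad\text{and}\quad d=O(\log n/\log\log n)\,.
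\end{equation}
Recall that the spacing can never exceed the order $n^{-1/d}$. The first condition allows any fixed power of this.

\begin{thm}[Almost exact recovery]\label{thm-almost}
In the model \eqref{eq-model}, let $X$ be $(s,\kappa)$-sparse and let $\epsilon\le\tau$. Then Algorithm~\ref{alg-main} outputs a $5d\epsilon$-alignment. If also $\epsilon<\Delta_k(X)/(6d)$, then $d_{\operatorname H}(\widehat\pi,\pi^*)\le k$.
\end{thm}

\begin{thm}[Exact recovery]\label{thm-exact}
In the model \eqref{eq-model}, let $X$ be $s$-separated and let $0<\epsilon\le\tau$ be given. Then a $2.5\epsilon$-alignment can be computed deterministically in time $(2d/s)^{O(d)}\log(1/\epsilon)$. If $\epsilon\le\Delta_0(X)/4$, its permutation is $\pi^*$.

In particular, let $X$ be \emph{any} configuration with information threshold $\epsilon^*=\Delta_0(X)/2>0$, and let $s=\min(1,\min_{i\ne j}\|x_i-x_j\|)$. Then $\pi^*$ can be found in time $(2d/s)^{O(d)}$ under every perturbation of size
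\[
\epsilon\le(\epsilon^*)^{1+\delta}(2d)^{-C}\,.
\]
\end{thm}

Theorem~\ref{thm-exact} solves the following \emph{gap problem} in time $(2d/s)^{O(d)}$: given $s$-separated $X$ and $Y$, distinguish the case that they have a $\tau$-alignment from the case that they have no $2.9\tau$-alignment. Neither factor in this running time can be removed.

\begin{thm}[Optimality of the running time]\label{thm-lower}
Assume the Exponential Time Hypothesis. Then the gap problem cannot be solved
\begin{enumerate}
\item[(a)] in time $d^{o(d)}$, even for $s=1/8$; nor
\item[(b)] in time $f(d)(1/s)^{o(d)}$ for any computable function $f$.
\end{enumerate}
\end{thm}

For random points we obtain the noise scales $n^{-1/d}$ and $n^{-2/d}$ of \cite{WWXY22,GL24}, up to small losses, but now against an adversary. The first holds for a wide class of distributions.

\begin{cor}\label{cor-random}
Let $d=O(\log n/\log\log n)$. There is a constant $C'$ such that, with probability $1-o(1)$ over $X$, the following hold simultaneously for all perturbations.
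\begin{enumerate}
\item[(i)] Suppose that the $x_i$ are independent, all lie in the unit ball with probability $1-o(1)$, and satisfy $\Pb(\|x_i-z\|\le r)\le(Dr)^d$ for all $z,r$, where $1\le D=O(1+\sqrt{(\log n)/d})$. If $\epsilon\le n^{-(1+\delta)/d}(2d)^{-C'}$, then Algorithm~\ref{alg-main}, with suitable parameters, runs in polynomial time and makes $O(n^{1-\delta/12})$ errors.
\item[(ii)] Suppose that the $x_i$ are independent standard Gaussian vectors divided by $\sqrt d+2\sqrt{\log n}$. Then (i) applies, and if $\epsilon\le n^{-2/d}(\log n)^{-C'}$ there are no errors.
\end{enumerate}
\end{cor}

\begin{remark}[Distance model]
If only pairwise distances are observed, double centering gives the Gram matrices of the centered configurations. Centering at most doubles the noise and the radius. After rescaling, Theorems~\ref{thm-list}--\ref{thm-exact} apply to the centered configuration.
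\end{remark}

\begin{remark}[Counting near-symmetries]
For $\kappa=1$ the decoder lists every permutation that occurs in a $\tau$-alignment. So at most $(2d/s)^{O(d)}$ permutations of an $s$-separated set come from $\tau$-symmetries. This is tight up to the constant in the exponent, as shown by the exact symmetries of $\lfloor d/2\rfloor$ congruent regular polygons in orthogonal planes.
\end{remark}

\begin{remark}[What is not proved]
We do not reach $\delta=0$. We also do not obtain polynomial time for $\log n/\log\log n\ll d\lesssim\log n$, a range that \cite{GL24} covers in the Gaussian model. Theorem~\ref{thm-lower}(a) shows that the factor $d^{\Theta(d)}$ is necessary for the gap problem. It does not show this for recovery under the additional promise $\epsilon\ll\Delta_0$.
\end{remark}

\subsection{Backgrounds and related works}

\emph{Random configurations.} Wang, Wu, Xu and Yolou \cite{WWXY22} found the information thresholds of the Gaussian model for $d=o(\log n)$ and implemented their estimator by a net of $O(d)$. Gong and Li \cite{GL24} approached these thresholds in polynomial time and asked whether a computational gap appears as $d$ grows. Transport losses are studied in \cite{EGMM24}. In at least polylogarithmic dimension, efficient algorithms at constant correlation are given for Gaussian clouds in \cite{NSX26} and for random geometric graphs in \cite{HJLL26}. All of these use the randomness of the points and of the noise. The case of a known rotation is treated in \cite{KNW22} and, for non-Gaussian laws, in \cite{SO24}. Hur and Khoo \cite{HK23} analyze matching by distance profiles for fixed locations. That method needs distinct points to have distinguishable profiles.

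\emph{Arbitrary configurations.} Without noise the problem is congruence testing \cite{AMWW88,KR16}. Arvind and Rattan \cite{AR14} solve it for rational points in time $d^{O(d)}$ times a polynomial. They work with the lattice generated by the points, which does not survive perturbation. With noise, the general methods known to us either try all images of a tuple of about $d$ points, as in \cite{GMO99}, or search a net. These cost $n^{\Theta(d)}$ and $(1/s)^{\Theta(d^2)}$ respectively. Under \eqref{eq-regime}, both are superpolynomial as soon as $d\to\infty$.

\emph{Techniques.} Our closest technical predecessor is the isolation lemma of Haviv and Regev \cite{HR14}, which concerns integer vectors and intersection-closed families. Proposition~\ref{prop-isolation} adapts their idea of grouping points by one coordinate, so as to handle real points and near-ties. The weighted means in Section~\ref{sec-stability} are those of the mean-shift method \cite{FH75}. We also use barycentric spanners and determinant doubling \cite{AK08}, and a symmetrized convex relaxation like that of \cite{AKD22}.

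\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_1,\ldots,\mathbf e_d$ for the standard basis, and $d_{\operatorname H}(\pi,\pi')=\#\{i:\pi(i)\ne\pi'(i)\}$. The word ``rotation'' includes reflections. The diameter of a set of indices is that of the corresponding points of $X$. Implied constants may depend on $\delta$ and $\kappa$.

Running times of our algorithms count real arithmetic operations, including roots and exponentials. A singular value decomposition is counted as polynomially many operations. Linear programs with $d$ variables and $n$ constraints, and their duals, take $(2d)^{O(d)}n$ operations \cite{CM96}.

\section{Proofs of the main theorems}

We first outline the argument. If we know the image of a query point $q$, we can try to match the point of $X$ nearest to $q$ with the point of $Y$ nearest to $Qq$. There are two obstacles.

First, we need about $d$ matched points but can afford only $O(1)$ guessed vectors. So the same query must be reused after the matched points are removed. Proposition~\ref{prop-isolation} shows that a typical query works for all relevant removed sets at once.

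Second, nearest points are unstable. For a dense set on a sphere, noise $\epsilon$ can move the nearest point by $\sqrt\epsilon$, which would limit us to $\epsilon\ll s^2$. We therefore approach the configuration in a constant number of stages. Each stage uses a smoothed nearest point, whose error is linear in $\epsilon$ (Proposition~\ref{prop-stability}).

\subsection{Parameters and closed sets}

Let $X$ be $(s,\kappa)$-sparse. Define
\begin{gather*}
T=\lceil4/\delta\rceil,\qquad \rho=\frac{s}{2\kappa},\qquad L=(8/\rho)^{1/T},\qquad R_t=L^{-t},\qquad m=\lceil d\log_2(1/\tau)\rceil,\\
\theta=m^{-T-9},\qquad P=m^{T+11},\qquad \eta_t=\theta R_{t+1}^2,\qquad E_t=P^tL\tau\,.
\end{gather*}
Stage $t$ works at length scale $R_t$ with error at most $E_t$. Note that $R_0=1$ and $R_T=\rho/8$. We choose $C$ so large that, for all $d$ and $s$,
\begin{equation}\label{eq-small}
m\ge\max(32,d)\qquad\text{and}\qquad P^{T+1}L^2\tau\le\rho\,.
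\end{equation}
To see that this is possible, put $u=s^{-\delta/2}(2d)^C\ge2^C$. Then $L^2\tau/\rho\le32\kappa^2/u$. Also $1/\tau\le u^{4/\delta}$ and $d\le u^{1/C}$, so $Cd\le m\le5\delta^{-1}u^{1/C}\log_2u$. For large $C$ this gives $32\kappa^2P^{T+1}\le u$, as required. We will often use two consequences of \eqref{eq-small}:
\begin{equation}\label{eq-conseq}
\tau\le\frac{\rho}{32d^2}\,,\qquad n\le\tau^{-d}\le2^m\,.
\end{equation}

Join $i$ and $j$ if $\|x_i-x_j\|\le\rho$, and call the connected components \emph{clusters}. A connected set of $\kappa+1$ indices would have diameter at most $\kappa\rho<s$. Hence each cluster has at most $\kappa$ elements and diameter at most $(\kappa-1)\rho$.

For $F\subset[n]$, let $H(F)$ be the convex hull of the vectors $\pm x_i$ $(i\in F)$ and $\pm\tau\mathbf e_k$ $(k\le d)$. Call $F$ \emph{closed} if it is a union of clusters and contains every $i$ with $x_i\in2d\,H(F)$. The set $[n]$ is closed, and intersections of closed sets are closed. So every $S\subset[n]$ has a smallest closed superset $\cl(S)$. It can be computed with $O(n^2)$ linear programs.

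\begin{lemma}\label{lem-chain}
A chain of closed sets has at most $m$ strict inclusions.
\end{lemma}
\begin{proof}
Let $V(F)$ be the maximum of $|\det(v_1,\ldots,v_d)|$ over $v_1,\ldots,v_d\in H(F)$, so that $\tau^d\le V(F)\le1$. Let $F\subsetneq F'$ be closed and take $i\in F'\setminus F$. Expand $x_i$ in a basis attaining $V(F)$. Since $x_i\notin2d\,H(F)$, some coefficient exceeds $2$ in absolute value. Replacing that basis vector by $x_i$ shows that $V(F')>2V(F)$.
\end{proof}

Let $\hgt(S)\in\{0,\ldots,m\}$ be the largest number of strict inclusions in a chain of closed sets ending at $\cl(S)$. This function is monotone in $S$, and it increases strictly when the closure does.

\subsection{One query for all closed sets}

Fix $0\le t<T$. For $q\in\mathbb R^d$ and a closed set $F\ne[n]$, define
\[
a(F,q)=\min_{i\notin F}\|x_i-q\|^2,\qquad
\mathsf N(F,q)=\{i\notin F:\|x_i-q\|^2\le a(F,q)+\eta_t\}\,.
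\]
Call $q$ \emph{$t$-good} if $\mathsf N(F,q)$ has diameter at most $R_{t+1}/2$ for \emph{every} closed $F\ne[n]$ with $a(F,q)\le4R_t^2$. Put $\nu=\lceil1/\tau\rceil$ and $\Gamma=\{j/(d\nu):1\le j\le\nu\}^d$. This grid lies in the unit ball.

\begin{proposition}\label{prop-isolation}
Let $c\in\mathbb R^d$ and let $g$ be uniform on $\Gamma$. Then $q=c+R_tg$ fails to be $t$-good with probability less than $m^{-T}$.
\end{proposition}
\begin{proof}
Write $R=R_t$, $\eta=\eta_t$ and $w=R_{t+1}/(4d)$. Fix a coordinate $k$, condition on the other coordinates of $q$, and write $\lambda=q_k$. The function
\[
f_i(\lambda)=\|x_i-q\|^2-\|q\|^2
\]
is affine with slope $-2x_{i,k}$.

Partition the line into half-open intervals of length $w$, and keep those that meet $[c_k-4R,c_k+4R]$. Their number is $b\le32dL+2\le34dL$. The \emph{bucket} of such an interval is the set of all $i$ for which $x_{i,k}$ lies in it. For a bucket $B$ and $1\le h\le\hgt(B)$, set
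\[
\phi_{B,h}(\lambda)=\min_{S\subset B,\ \hgt(S)\ge h}\ \max_{i\in S}f_i(\lambda)\,.
\]
The sets $S$ here are nonempty and do not depend on $\lambda$. So $\phi_{B,h}$ is continuous and piecewise affine, and each of its slopes equals $-2x_{i,k}$ for some $i\in B$.

Let $\mathcal E_k$ be the event that
\begin{equation}\label{eq-tie}
|\phi_{B,h}(\lambda)-\phi_{B',h'}(\lambda)|\le\eta
\end{equation}
for some $h,h'$ and some buckets $B,B'$ whose intervals are $\ell\ge2$ positions apart. The difference in \eqref{eq-tie} is monotone, with slope at least $2(\ell-1)w$ in absolute value. Thus \eqref{eq-tie} confines $\lambda$ to an interval of length at most $\eta/((\ell-1)w)$. An interval of length $z$ contains $\lambda$ with probability at most $dz/R+\tau$. There are at most $b$ pairs of buckets for each $\ell$, so
\[
\sum_{k=1}^d\Pb(\mathcal E_k)\le dm^2\Big(b(1+\log b)\frac{d\eta}{wR}+b^2\tau\Big)
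\le136m^7\theta+m^8L^2\tau\le137m^{-T-2}<m^{-T}.
\]
Here we used $\eta/(wR)=4d\theta/L$ and \eqref{eq-small}, which also gives $b\le1/\tau$ and hence $1+\log b\le m$.

It remains to show that some $\mathcal E_k$ occurs whenever $q$ is not $t$-good. In that case there are a closed $F$ with $a=a(F,q)\le4R^2$ and indices $i,j\in\mathsf N(F,q)$ with $\|x_i-x_j\|>R_{t+1}/2$. Both points are within $3R$ of $q$, hence within $4R$ of $c$. In some coordinate $k$ they differ by more than $2w$. So they belong to buckets $B,B'$ that are at least two positions apart.

Let $S_0=\{l\in B:\|x_l-q\|^2<a\}$. By the definition of $a$ we have $S_0\subset F$. Hence $i\notin\cl(S_0)$, and $h:=\hgt(S_0\cup\{i\})>\hgt(S_0)$. The set $S_0\cup\{i\}$ shows that $\phi_{B,h}(\lambda)+\|q\|^2\le a+\eta$. No set of height at least $h$ is contained in $S_0$, so $\phi_{B,h}(\lambda)+\|q\|^2\ge a$. The same argument for $j$ gives $h'$ with $\phi_{B',h'}(\lambda)+\|q\|^2\in[a,a+\eta]$. This proves \eqref{eq-tie}.
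\end{proof}

\subsection{Comparison between soft nearest points}\label{sec-stability}

In this subsection and the next, fix a $\tau$-alignment $(\pi,Q)$. With $\beta_t=4m/\eta_t$, define
\begin{equation}\label{eq-soft}
\mu_t(F,q)=\frac{\sum_{i\notin F}e^{-\beta_t\|x_i-q\|^2}x_i}{\sum_{i\notin F}e^{-\beta_t\|x_i-q\|^2}}\,,\qquad
\mu_t'(F,q')=\frac{\sum_{j\notin\pi(F)}e^{-\beta_t\|y_j-q'\|^2}y_j}{\sum_{j\notin\pi(F)}e^{-\beta_t\|y_j-q'\|^2}}\,.
\end{equation}
The second mean depends on $\pi$ only through the set $\pi(F)$.

\begin{proposition}\label{prop-stability}
Let $t<T$, let $q$ be $t$-good, and suppose $\|q'-Qq\|\le2E_t$. Let $F\ne[n]$ be closed with $a(F,q)\le4R_t^2$, and let $j\notin F$ attain $a(F,q)$. Then
\[
\|\mu_t(F,q)-x_j\|\le R_{t+1}\qquad\text{and}\qquad\|\mu'_t(F,q')-Q\mu_t(F,q)\|\le E_{t+1}\,.
\]
\end{proposition}
\begin{proof}
We may assume that $Q$ and $\pi$ are identities. Drop the subscript $t$ from $R,\eta,\beta,\mu,\mu'$. Write $a=a(F,q)$, $\mathsf N=\mathsf N(F,q)$, $r=R_{t+1}/2$, $\xi=2E_t$, $z_i=y_i-x_i$ and $v=q'-q$. By \eqref{eq-small},
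\[
\tau\le\xi\le2P^{T-1}L\tau\le\frac{\theta\rho}{384L}\le\frac{\eta}{48R}\le R\,.
\]

We first discard the indices outside $\mathsf N$. Corresponding distances to $q$ and $q'$ differ by at most $2\xi$, and $\sqrt{a+\eta}\le3R$. Therefore
\[
\|y_j-q'\|^2\le a+12R\xi,\qquad \|y_i-q'\|^2\ge a+\eta-12R\xi\quad\text{for } i\notin F\cup\mathsf N\,.
\]
Since $24R\xi\le\eta/2$, in each mean of \eqref{eq-soft} the indices outside $\mathsf N$ have total normalized weight at most $ne^{-\beta\eta/2}=ne^{-2m}\le\tau$. Restricting the sums to $\mathsf N$ thus moves $\mu$ by at most $2\tau$ and $\mu'$ by at most $4\tau$. As $\mathsf N$ has diameter at most $r$, we get $\|\mu-x_j\|\le r+2\tau\le R_{t+1}$.

For $i\in\mathsf N$, expand $\|y_i-q'\|^2-\|x_i-q\|^2=\|v\|^2-2\langle x_j-q,v\rangle+\psi_i$, where
\[
\psi_i=2\langle x_i-q,z_i\rangle-2\langle x_i-x_j,v\rangle-2\langle z_i,v\rangle+\|z_i\|^2\,.
\]
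The terms that do not depend on $i$ cancel on normalization, and $|\psi_i|\le9R\tau+2r\xi$. It is essential that $\xi$ is multiplied here by $r$ rather than by $R$.

For $0\le\alpha\le1$, give $i\in\mathsf N$ a probability proportional to $\exp(-\beta\|x_i-q\|^2-\alpha\beta\psi_i)$. The derivative in $\alpha$ of the mean of $x_i$ is $-\beta\,\mathbb E[(x_i-\mathbb Ex_i)\psi_i]$. Its norm is at most $\beta r\max_i|\psi_i|$. Replacing $x_i$ by $y_i$ at $\alpha=1$ costs a further $\tau$. Altogether,
\[
\|\mu'-\mu\|\le7\tau+\beta r(9R\tau+2r\xi)=7\tau+\frac{2m}{\theta}(9L\tau+2E_t)\le29m^{T+10}E_t\le E_{t+1}\,.\qedhere
\]
\end{proof}

\subsection{The decoder and the proof of Theorem~\ref{thm-list}}\label{sec-decoder}

An advice string consists of
\begin{itemize}
\item vectors $g_t\in\Gamma$ and $g'_t\in(\tau/d)\mathbb Z^d\cap[-2,2]^d$ for $0\le t<T$;
\item $m+d$ symbols from an alphabet of size $\kappa^\kappa$, which are read in order.
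\end{itemize}
Since $T,\kappa,C$ are constants, there are $(2d/s)^{O(d)}$ advice strings. We describe the decoder together with the advice that is correct for $(\pi,Q)$. On other advice, a run is abandoned if an instruction cannot be carried out.

\paragraph{The state.} The decoder keeps a union of clusters $G$, initially empty. For each cluster $K\subset G$ it knows the set $\pi(K)$. For each $i\in G$ it has a vector $\widehat y_i$ with
\begin{equation}\label{eq-state}
\|\widehat y_i-Qx_i\|\le2d\tau\,.
\end{equation}
It also keeps a basis $b_1,\ldots,b_d$ of vectors in the unit ball, and vectors $b_k'$ with $\|b_k'-Qb_k\|\le\tau$. Initially $b_k=\tau\mathbf e_k$ and $b'_k=0$.

\paragraph{The operation $\textsc{Absorb}(K,z)$.} The input is a cluster $K\not\subset G$ and a vector $z$ such that $\|z-Qx_i\|\le\rho/4$ for some $i\in K$. The operation adds $K$ to $G$. Expand $x_l=\sum_k\alpha_{l,k}b_k$ for each $l\in K$. There are two cases.

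Suppose first that all $|\alpha_{l,k}|\le2$. Set $\widehat y_l=\sum_k\alpha_{l,k}b'_k$, which satisfies \eqref{eq-state}. Then
\[
\pi(K)=\{j:\|y_j-\widehat y_l\|\le\rho/2\text{ for some }l\in K\}\,.
\]
Indeed, $\|y_{\pi(l)}-\widehat y_l\|\le(2d+1)\tau\le\rho/2$. Conversely, $\|y_{\pi(l')}-\widehat y_l\|\le\rho/2$ implies $\|x_{l'}-x_l\|\le\rho$, so $l'\in K$. This case uses no advice.

Otherwise some $|\alpha_{l,k}|>2$. Let $J=\{j:\|y_j-z\|\le\kappa\rho\}$. This set contains $\pi(K)$, because $K$ has diameter at most $(\kappa-1)\rho$. If $\pi(l')\in J$, then $\|x_{l'}-x_i\|\le\kappa\rho+\tau+\rho/4<s$, so $|J|\le\kappa$. One advice symbol therefore specifies the map $\pi:K\to J$. Set $\widehat y_{l'}=y_{\pi(l')}$ for all $l'\in K$, and replace $(b_k,b'_k)$ by $(x_l,y_{\pi(l)})$. This more than doubles $|\det(b_1,\ldots,b_d)|$, which starts at $\tau^d$ and never exceeds $1$. So this case occurs at most $m$ times in the whole run.

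\paragraph{The operation $\textsc{Close}$.} Repeat the following while some $i\notin G$ has $x_i\in2d\,H(G)$. Write $x_i$ as a combination of the $x_l$ $(l\in G)$ and the $\tau\mathbf e_k$, with coefficients of total absolute value at most $2d$. Substitute $\widehat y_l$ for $x_l$ and $0$ for $\tau\mathbf e_k$. The resulting vector $z$ satisfies $\|z-Qx_i\|\le4d^2\tau\le\rho/4$. Use it to absorb the cluster of $i$. When this loop ends, $G$ is closed.

\paragraph{The recursion.} The decoder runs $\textsc{Close}$ and then $\textsc{Visit}(0,\cl(\emptyset),0,0)$. The purpose of $\textsc{Visit}(t,F,c,c')$ is to absorb all points within distance $R_t$ of $c$. The state, including $G$, is global. The set $F$ is local to each call and is passed by value.

\begin{algorithm}[H]
\caption{$\textsc{Visit}(t,F,c,c')$}
\begin{algorithmic}[1]
\IF{$t=T$}
\STATE If some $i\notin G$ has $\|x_i-c\|\le R_T$, run $\textsc{Absorb}(\text{cluster of }i,\,c')$ and then $\textsc{Close}$.
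\ELSE
\STATE Set $q=c+R_tg_t$ and $q'=c'+R_tg'_t$.
\WHILE{some $i\notin F$ has $\|x_i-c\|\le R_t$}
\STATE Let $j$ be the first index outside $F$ that minimizes $\|x_j-q\|$.
\STATE Run $\textsc{Visit}\big(t+1,F,\mu_t(F,q),\mu'_t(F,q')\big)$.
\STATE Replace $F$ by $\cl(F\cup\{j\})$.
\ENDWHILE
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem-decoder}
For some advice string, the decoder reaches $G=[n]$ with a correct state, having read at most $m$ symbols.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem-chain}, the loop in $\textsc{Visit}$ has at most $m$ iterations. So there are at most $m^t$ calls at depth $t$. Their arguments $(F,c)$ depend only on $X$ and $g_0,\ldots,g_{t-1}$, because the update of $F$ does not use $G$.

We can therefore choose $g_0,\ldots,g_{T-1}$ in turn. By Proposition~\ref{prop-isolation} and a union bound over the calls at depth $t$, some $g_t\in\Gamma$ makes all of their queries $t$-good. Choose $g'_t$ with $\|g'_t-Qg_t\|\le\tau$, and let the symbols give the true values of $\pi$.

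We prove the following statement by downward induction on $t$. Suppose that a call starts with a correct state, with closed sets $F\subset G$, and with $\|c'-Qc\|\le E_t$. Then it ends with a correct state, and $G$ is closed and contains every $i$ with $\|x_i-c\|\le R_t$.

For $t=T$, all such indices lie in one cluster, and each satisfies $\|c'-Qx_i\|\le E_T+R_T\le\rho/4$. So the input of $\textsc{Absorb}$ is valid and the statement follows.

For $t<T$, we have $\|q'-Qq\|\le E_t+\tau\le2E_t$. Consider an iteration that begins with $F\subset G$. The decoder knows $\pi(F)$, so it can compute both means. The loop condition and $\|q-c\|\le R_t$ give $a(F,q)\le4R_t^2$. By Proposition~\ref{prop-stability}, the recursive call satisfies the induction hypothesis, and its ball contains $x_j$. When that call returns, $G$ is closed and contains $F\cup\{j\}$. Hence $F\subset G$ still holds after $F$ is updated. When the loop ends, $F$ contains all the required indices, and so does $G$.

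Applying the statement to the first call gives $G=[n]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-list}]
An $\epsilon$-alignment $(\pi,Q)$ with $\epsilon\le\tau$ is a $\tau$-alignment, so Lemma~\ref{lem-decoder} applies. We add a final step to the decoder.

Let $r=\operatorname{rank}X$. Find $x_{i_1},\ldots,x_{i_r}$ such that every $x_i$ is a combination of them with coefficients in $[-2,2]$. To do so, first choose each point in turn as far as possible from the span of the previous ones. The volume they span is within a factor $r!$ of the maximum. Then exchange a point whenever this more than doubles the volume, which happens at most $\log_2r!$ times.

The image of each cluster is known, so $r$ more symbols specify $\pi(i_1),\ldots,\pi(i_r)$. Using a singular value decomposition, the decoder outputs
\[
\widehat Q\in\arg\min_{U\in O(d)}\sum_{k=1}^r\|y_{\pi(i_k)}-Ux_{i_k}\|^2\,.
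\]
The minimum is at most $r\epsilon^2$, so $\sum_k\|(\widehat Q-Q)x_{i_k}\|^2\le4r\epsilon^2$. By the Cauchy--Schwarz inequality, $\|(\widehat Q-Q)x_i\|\le4r\epsilon\le4d\epsilon$ for all $i$.

On any advice, a run makes at most $(T+1)m^T$ calls. Each call performs $\operatorname{poly}(n,d)$ arithmetic operations and linear programs. Since $n\le\kappa(3/s)^d$, all runs and all matching problems together take time $(2d/s)^{O(d)}$.
\end{proof}

\subsection{Proofs of Almost Exact Recovery}

We begin with the information thresholds stated in the introduction.

\begin{lemma}\label{lem-info}
If $(\pi,Q)$ is an $\epsilon$-alignment and $(\pi',Q')$ is an $\epsilon'$-alignment, then $(\pi^{-1}\pi',Q^\top Q')$ is an $(\epsilon+\epsilon')$-symmetry of $X$. Hence $d_{\operatorname H}(\pi,\pi')\le k$ if $\epsilon+\epsilon'<\Delta_k(X)$. If $\epsilon\ge\Delta_{2k}(X)/2$, then no estimator guarantees at most $k$ errors.
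\end{lemma}
\begin{proof}
Put $\varphi=\pi^{-1}\pi'$. The point $y_{\pi'(i)}$ is within $\epsilon$ of $Qx_{\varphi(i)}$ and within $\epsilon'$ of $Q'x_i$. This gives the first two claims. For the last, take a $2\epsilon$-symmetry $(\varphi,U)$ that moves more than $2k$ indices, and set $y_{\varphi(i)}=(x_{\varphi(i)}+Ux_i)/2$. Both $(\mathrm{id},\operatorname I_d)$ and $(\varphi,U)$ are $\epsilon$-alignments. No permutation is within Hamming distance $k$ of both $\mathrm{id}$ and $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-almost}]
By Theorem~\ref{thm-list}, some $\widehat Q\in\mathcal L$ forms a $(4d+1)\epsilon$-alignment with $\pi^*$. The output is at least as good. Now apply Lemma~\ref{lem-info} with $\epsilon'=5d\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-random}(i)]
Let $\gamma=\delta/6$, $\kappa=\lceil2/\gamma\rceil$ and $s=n^{-(1+\gamma)/d}/D$. Run the algorithm with $\gamma$ in place of $\delta$. The probability that $X$ is not $(s,\kappa)$-sparse is at most $n(n(Ds)^d)^\kappa\le1/n$.

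The assumption on $D$ gives $D=O(n^{\gamma/d})$. So the running time is polynomial, and $s^{1+\gamma}=\Omega(n^{-(1+5\gamma)/d})$. For large $C'$ we therefore have $\epsilon\le\tau$, and then $6d\epsilon\le s/2$ by \eqref{eq-conseq}.

Put $\ell=\lceil n^{1-\gamma/2}\rceil$. By Theorem~\ref{thm-almost}, it suffices to show that with probability $1-o(1)$,
\begin{equation}\label{eq-few}
\text{every $(s/2)$-symmetry of $X$ moves at most $3\ell$ indices.}
\end{equation}
Let $\mathcal N$ be an $(s/2)$-net of $O(d)$ in operator norm, with $|\mathcal N|\le(5/s)^{d^2}=e^{O(d\log n)}$. A permutation $\varphi$ that moves more than $3\ell$ indices has $\ell$ disjoint pairs $(i,\varphi(i))$ with $\varphi(i)\ne i$. So if \eqref{eq-few} fails, there are $U\in\mathcal N$ and $\ell$ disjoint pairs $(i,j)$ of distinct indices with $\|x_j-Ux_i\|\le s$. By independence, this has probability at most
\[
|\mathcal N|\binom{n^2}{\ell}n^{-(1+\gamma)\ell}\le|\mathcal N|\,(en^{-\gamma/2})^\ell=o(1)\,.\qedhere
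\]
\end{proof}

\subsection{Proofs of Exact Recovery}

\begin{proof}[Proof of Theorem~\ref{thm-exact}]
Take $\kappa=1$, so that clusters are single indices. By Lemma~\ref{lem-decoder}, the permutations found by the decoder form a list of size $(2d/s)^{O(d)}$ that contains $\pi^*$. For each listed $\pi$, consider the following convex function of a $d\times d$ matrix:
\[
\Phi_\pi(M)=\max_i\big(\|y_{\pi(i)}-Mx_i\|+\|x_i-M^\top y_{\pi(i)}\|\big)\,.
\]
It is $3$-Lipschitz. The ellipsoid method minimizes it over $\|M\|_{\operatorname F}\le\sqrt d$, to additive error $\epsilon/2$, in $\operatorname{poly}(n,d)\log(1/\epsilon)$ operations. At the true rotation we have $\Phi_{\pi^*}\le2\epsilon$. So the best pair $(\pi,M)$ found has $\Phi_\pi(M)\le2.5\epsilon$.

Take a singular value decomposition $M=U\Sigma V^\top$. For all vectors $x,y$,
\[
(\operatorname I_d+\Sigma)(U^\top y-V^\top x)=U^\top(y-Mx)-V^\top(x-M^\top y)\,.
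\]
Since $\Sigma\succeq0$, this gives $\|y-UV^\top x\|\le\|y-Mx\|+\|x-M^\top y\|$. Hence $(\pi,UV^\top)$ is a $2.5\epsilon$-alignment. If $\epsilon\le\Delta_0/4$, then $3.5\epsilon<\Delta_0$, and Lemma~\ref{lem-info} gives $\pi=\pi^*$.

For the last statement, the transposition of $i$ and $j$, paired with $\operatorname I_d$, is an $\|x_i-x_j\|$-symmetry. Hence $\epsilon^*\le s$. The noise level $(\epsilon^*)^{1+\delta}(2d)^{-C}$ is therefore at most $\tau$, and it is less than $\Delta_0/(6d)$. So Algorithm~\ref{alg-main} itself returns $\pi^*$, by Theorem~\ref{thm-almost} with $k=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-random}(ii)]
Put $\Lambda=\sqrt d+2\sqrt{\log n}$. By Gaussian concentration, all points lie in the unit ball with probability at least $1-1/n$. Bounding the Gaussian density shows that (i) applies with $D=\Lambda\sqrt{e/d}$. For large $C'$, the noise level in (ii) satisfies the requirement of (i).

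With probability $1-o(1)$, we have \eqref{eq-few} and also
\[
\sum_ix_ix_i^\top\succeq\frac{n}{2\Lambda^2}\operatorname I_d\,,\qquad\min_{i\ne j}\|x_i-x_j\|\ge\frac{n^{-2/d}}{D\log n}\,.
\]
The first bound is the standard estimate for a Gaussian sample covariance. The second is a union bound over pairs.

Let $(\varphi,U)$ be a $\zeta$-symmetry with $\zeta=6d\epsilon$. By \eqref{eq-few}, the sum of $x_ix_i^\top$ over the fixed points of $\varphi$ is at least $\frac{n}{4\Lambda^2}\operatorname I_d$. Each fixed point satisfies $\|(U-\operatorname I_d)x_i\|\le\zeta$, so $\|U-\operatorname I_d\|_{\operatorname{op}}\le2\Lambda\zeta$. It follows that $\|x_{\varphi(i)}-x_i\|\le3\Lambda\zeta$ for every $i$. For $C'\ge4$ and large $n$, this is less than the minimum distance, so $\varphi=\mathrm{id}$. Thus $\Delta_0>6d\epsilon$, and Theorem~\ref{thm-almost} applies with $k=0$.
\end{proof}

\subsection{Proof of the lower bound}

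We use two known consequences of the Exponential Time Hypothesis. Subgraph isomorphism for two graphs on $d$ vertices has no algorithm running in time $d^{o(d)}$ \cite{CFG17}. Finding a $k$-clique in a $k$-partite graph with parts of size $p$ has no algorithm running in time $f(k)p^{o(k)}$ \cite{CHKX06}. (The cited result is for $k$-clique. It gives the partite form by taking $k$ copies of the vertex set.)

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Let $s\le1/8$ and put $\epsilon=0.99\tau\le s/100$. Both reductions use a $2s$-separated set $\mathcal V$ of unit vectors and a set $\mathcal P$ of orthogonal pairs from $\mathcal V$. We require that the midpoint of each pair in $\mathcal P$ be at distance at least $2s$ from the midpoint of every other pair from $\mathcal V$.

Given weights $w:\mathcal P\to\{0,1,2,3\}$, form a configuration from $\mathcal V$ and the midpoints of the pairs in $\mathcal P$, moving each midpoint away from the origin by $w\epsilon$. This configuration is $s$-separated. We build $X$ with weights in $\{1,3\}$ and $Y$ with weights in $\{0,2\}$. Two facts are needed.
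\begin{enumerate}
\item[(1)] If a rotation permutes $\mathcal V$ and $\mathcal P$, and sends every pair of weight $3$ to a pair of weight $2$, then it gives an $\epsilon$-alignment.
\item[(2)] An alignment with error less than $3\epsilon$ induces a permutation $\varphi$ of $\mathcal V$ that sends every pair of weight $3$ to a pair in $\mathcal P$ of weight $2$.
\end{enumerate}
Fact (1) holds because corresponding weights differ by $1$. For (2), the alignment changes norms by less than $3\epsilon$, so it maps $\mathcal V$ to $\mathcal V$. Consider the point of $X$ attached to $\{u,v\}$. Its partner is attached to a midpoint within $11\epsilon<2s$ of $(\varphi(u)+\varphi(v))/2$. So the partner is attached to the pair $\{\varphi(u),\varphi(v)\}$. Comparing norms shows that weight $3$ cannot be matched to weight $0$.

Rounding each point to a rational point of the unit ball within distance $\tau/200$ turns the alternatives $\epsilon$ and $3\epsilon$ into an instance of the gap problem.

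For (a), let $G_1,G_2$ be graphs on $[d]$. Take $s=1/8$ and $\mathcal V=\{\mathbf e_1,\ldots,\mathbf e_d\}$, and let $\mathcal P$ consist of all pairs. Give weight $3$ in $X$ exactly to the edges of $G_1$, and weight $2$ in $Y$ exactly to the edges of $G_2$. If $G_1$ embeds in $G_2$, then (1) applies to a permutation matrix. Otherwise, by (2), every alignment has error at least $3\epsilon$.

For (b), take a $k$-partite graph with parts of size $p\ge8$, and set $d=2k$ and $s=1/p$. Represent the $i$-th part by a regular $p$-gon on the unit circle of the $i$-th coordinate plane. Let $\mathcal P$ consist of all pairs from different planes. The separation requirements hold because $2\sin(\pi/p)\ge4/p$. In $X$, mark one vertex in each plane, and give weight $3$ exactly to the pairs of marked vertices. In $Y$, give weight $2$ exactly to the edges of the graph. If there is a $k$-clique, we can rotate each plane so that the marked vertices go to the clique, and (1) applies. Conversely, by (2), an alignment with error less than $3\epsilon$ sends the marked vertices to a $k$-clique.
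\end{proof}

\end{document}
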